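# The Cost of Finding the Instrument in Conditional Moment Inequality Models with Missing Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an outcome is missing for unknown reasons, its conditional mean is bounded by two conditional moment inequalities. Weighted Kolmogorov–Smirnov (KS) statistics search for the covariate values at which these inequalities are most informative, and the search slows their rate of convergence. This paper asks whether that cost is necessary. I construct a confidence region that searches using only the covariates and the missingness indicators. It covers the identified set in finite samples under every distribution. If the probability of missingness has smoothness $s>d$, where $d$ is the number of covariates, its expected width in every direction is within a constant factor of the best that is possible when the joint law of covariates and missingness is known. This needs no condition on the covariate distribution. In the selection model, such adaptation is possible if and only if $s\ge d$. For that model I also find the minimax rate, up to logarithms, for every smoothness level and across the transition from point to set identification. Under point identification, every region that treats the two inequalities separately is slower by a power of $n$.

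## 1 Introduction

This paper studies confidence regions for a linear model whose outcome $Y_i^*\in[0,1]$ is seen only when $D_i=1$. Nothing is assumed about why outcomes are missing. With $W_i^L=D_iY_i^*$ and $W_i^H=D_iY_i^*+1-D_i$, the model $E(Y_i^*|X_i)=r(X_i)'\theta$ leads to the identified set

$$\Theta_0(P)=\{\theta\in\Theta:\ E_P(W_i^L|X_i)\le r(X_i)'\theta\le E_P(W_i^H|X_i)\ \text{a.s.}\}.$$

The case $r\equiv1$, $\Theta=[0,1]$ is the *selection model* of Manski (1990), in which $X_i$ shifts participation but not the mean outcome. I fix $\alpha\in(0,1/2)$ and require

$$\inf_P P(\Theta_0(P)\subseteq\mathcal C_n)\ge1-\alpha,\tag{1}$$

where the infimum is over all distributions of the data.

Armstrong (2011) obtains asymptotic coverage of this kind by inverting a variance weighted KS statistic. The statistic searches over instrument functions, such as indicators of sets of covariate values. In the selection model his region adapts, up to a logarithm, to polynomial behavior near a boundary point or at infinity. Under general smoothness conditions it attains the rate of Stone (1982) for estimating a conditional mean.

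Each inequality in that statistic is weighted by its own standard deviation. With missing outcomes, however, the two moment functions add up to $1-D_i$. The conditional variance of this sum vanishes where participation becomes certain, which is also where the inequalities are most informative. Does this make the search for a good instrument function cheaper, or even free?

I give three answers. Write $q(x)=P(D_i=0|X_i=x)$.

First, if $q$ has Hölder smoothness $s>d$, the search costs only a constant factor. Theorem 4.1 bounds from below the expected width of any confidence region, including one that is told the law of $(X_i,D_i)$. Theorem 4.4 shows that a single region attains this bound for all sample sizes, directions and covariate distributions. In the selection model $s\ge d$ suffices, and this threshold is exact.

Second, when participation becomes certain at the boundary, the logarithm in Armstrong's rate for the selection model can be removed without knowing the tail exponents or the boundary point (Theorem 5.1).

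Third, the gain can be a power of $n$. Suppose participation is certain on an unknown set whose probability is bounded away from zero. Up to logarithms, the minimax length is then $n^{-1/2}\vee n^{-s/(s+d)}$. Regions that treat the inequalities separately cannot beat Stone's rate $n^{-s/(2s+d)}$ by more than logarithms, whatever instruments and weights they use. Section 6 proves a general version of this comparison. It also shows how the slower rate returns as the identified set widens.

The closest work is Armstrong (2011), whose results I cite by their numbers in the arXiv version. General procedures for conditional moment inequalities include those of Andrews and Shi (2013), Chernozhukov, Lee and Rosen (2013), Armstrong and Chan (2016) and Chetverikov (2018). Motivated partly by identification at infinity, Armstrong (2015) proves that adaptation costs a power of $\log\log n$ for a single Gaussian regression inequality, even at a known point. Low (1997) shows that honest two sided intervals generally cannot adapt to smoothness. Neither obstacle arises here, because the bias is bounded by the mean of an observed variable. Heckman (1990), Andrews and Schafgans (1998) and Goh (2018) estimate a mean identified at infinity under an index model for selection. Ma, Verchand, Gao and Samworth (2026) study intervals for a mean that adapt to an unknown amount of missingness. I have not found the present results in this literature.

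Several of the tools are standard:

- Choosing linear weights against a worst case bias follows Donoho (1994) and Armstrong and Kolesár (2018).
- Complexity enters linearly in bounds on small probabilities, as in Blumer, Ehrenfeucht, Haussler and Warmuth (1987). Patschkowski and Rohde (2016) obtain the related rate $n^{-s/(s+d)}$ for a density near zero.
- The classes in Section 6 are in the spirit of Audibert and Tsybakov (2007).
- The minimax lower bounds use the moment matching method of Lepski, Nemirovski and Spokoiny (1999), with Chebyshev polynomials as in Wu and Yang (2019).

Section 2 defines the region and Section 3 establishes coverage. Section 4 gives bounds on its width, and Section 5 applies them. Section 6 contains the minimax rates and the comparison with other estimators. Section 7 concludes. Proofs are in the appendix.

Throughout, $\|\cdot\|$ is the Euclidean norm and $t_+=t\vee0$. I write $P(A)$ for $P(X_i\in A)$ and often drop the argument $X_i$ inside expectations. The width of a set $S$ in direction $c$ is $\operatorname{wid}_c(S)=\sup_{\theta,\tilde\theta\in S}c'(\theta-\tilde\theta)$. Widths and diameters of empty sets are zero. The constant $C$ may change from line to line.

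## 2 Setup and Informal Description of Results

The data are iid copies of $(X_i,D_i,Y_i)$, where $Y_i=D_iY_i^*$. The known function $r$ takes values in the unit ball of $\mathbb R^p$, and $\Theta$ is a compact subset of the ball of radius $R$. Let $\mu(x)=E_P(Y_i|D_i=1,X_i=x)$, with $\mu(x)=0$ if $q(x)=1$. The conditional means of $W_i^L$ and $W_i^H$ are

$$f^L=(1-q)\mu,\qquad f^H=(1-q)\mu+q.$$

A *dictionary* is a countable family $\mathcal A$ of measurable sets of covariate values, with costs $\ell(A)\ge0$ such that $\sum_{A\in\mathcal A}e^{-\ell(A)}\le1$. It plays the role of the class of instrument functions. Two dictionaries can be merged by adding $\log2$ to every cost, which changes only the constants below.

Define the polytope

$$\mathcal B=\Big\{\beta\in[0,1]^n:\ \sum_{i:X_i\in A}\beta_i\le3\Big[\sum_{i:X_i\in A}(1-D_i)+\ell(A)+\log\frac2\alpha\Big]\ \text{for all }A\in\mathcal A\Big\}.$$

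It will serve as a confidence set for bounds on the biases of the $n$ observations. With $z=\{\frac12\log(4p/\alpha)\}^{1/2}$, let

$$\hat\omega(c)=\min_{w\in\mathbb R^n}\Big\{\max_{\beta\in\mathcal B}\sum_i|w_i|\beta_i+z\|w\|+R\Big\|c-\sum_iw_ir(X_i)\Big\|\Big\}.\tag{2}$$

This is a norm on $\mathbb R^p$, and it depends on the data only through $(X_i,D_i)_{i\le n}$.

Choose $c_1,\dots,c_p$ in the unit ball of $\hat\omega$ to maximize $|\det(c_1,\dots,c_p)|$, giving an Auerbach basis. Let $\hat w_k$ attain (2) for $c=c_k$. These choices are made measurably and without using the outcomes. The confidence region is

$$\mathcal C_n=\Big\{\theta\in\Theta:\ \Big|c_k'\theta-\sum_i\hat w_{k,i}Y_i\Big|\le1,\quad k=1,\dots,p\Big\}.$$

If $c=\sum_ka_kc_k$, Cramer's rule and the maximality of the determinant give $|a_k|\le\hat\omega(c)$. Hence

$$\operatorname{wid}_c(\mathcal C_n)\le2p\,\hat\omega(c)\quad\text{for every }c.\tag{3}$$

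In the selection model, $\mathcal C_n$ is a weighted sum of the outcomes plus or minus $\hat\omega(1)$, intersected with $[0,1]$.

### 2.1 Intuition for the Results

Consider the selection model and a set $A$ containing $N$ observations. The average outcome in $A$ has bias at most $E(q|X_i\in A)$ and noise of order $N^{-1/2}$. A KS statistic chooses $A$ by looking at the outcomes, so it must control the noise in all sets at once. Its error is of order

$$E(q|X_i\in A)+\sqrt{(1+\ell(A))/N}.$$

If $A$ is chosen from $(X_i,D_i)_{i\le n}$ alone, the outcome noise needs no correction for the search. Only the bias bound must hold for all sets. That is a bound on a small probability, so the correction enters linearly. The error becomes

$$E(q|X_i\in A)+\frac1{\sqrt N}+\frac{\ell(A)}N.$$

An error of order $t$ requires $N\gtrsim t^{-2}$ in any case, so the search is free as long as $\ell(A)\lesssim1/t$. Describing a sublevel set of an $s$-smooth function to accuracy $t$ costs about $t^{-d/s}$. This explains the threshold $s=d$.

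## 3 Coverage of the Identified Set

**Theorem 3.1.** *For every dictionary and every $n$, the region $\mathcal C_n$ satisfies (1).*

The theorem requires no smoothness, no point identification and no relation between the dictionary and $q$. A poorly chosen dictionary can make the region large, but it cannot make it invalid.

## 4 Rates of Convergence

### 4.1 A Lower Bound at Each Distribution

The benchmark for the width in direction $c$ is

$$\omega_n(c,P)=\max\big\{c'v:\ \|v\|\le1,\ \ nE_P(|r'v|-q)_+^2\le1\big\}.\tag{4}$$

In the selection model, $\omega_n(1,P)$ solves $nE_P(\omega-q)_+^2=1$ whenever it is less than one.

**Assumption 4.1.** For some $\eta\in(0,1)$ and some $\theta_0$, the closed ball of radius $\eta$ around $\theta_0$ lies in $\Theta$, and almost surely (i) $f^L+\eta q\le r'\theta_0\le f^H-\eta q$, and (ii) $\operatorname{var}_P(Y_i|D_i=1,X_i)\ge\eta$ whenever $q(X_i)\le1/2$.

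If $\theta_0$ is the true parameter, part (i) says that the conditional mean of the missing outcomes lies in $[\eta,1-\eta]$. The assumption is used only for the lower bound.

**Theorem 4.1.** *Let $P$ satisfy Assumption 4.1. Suppose that a region $\mathcal C$ contains each point of $\Theta_0(P')$ with $P'$-probability at least $1-\alpha$, for every $P'$ that has the same law of $(X_i,D_i)$ as $P$. Then, for all $n$ and $c$,*

$$E_P\operatorname{wid}_c(\mathcal C)\ge\omega_n(c,P)/C,$$

*where $C$ depends only on $\alpha$ and $\eta$.*

As $n$ grows, $\omega_n(c,P)$ decreases to $\max\{c'v:\|v\|\le1,\ |r'v|\le q\text{ a.s.}\}$. Under Assumption 4.1, this limit is zero exactly when $c'\theta$ is point identified. The results of this section are therefore most informative in directions where the identified set is thin. Section 6 treats the excess length over a wider set.

### 4.2 Rates under High Level Conditions

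The first bound makes the calculation in Section 2.1 precise.

**Theorem 4.2.** *In the selection model, for every dictionary, $P$ and $n$,*

$$E_P\operatorname{diam}\mathcal C_n\le C\inf_{A\in\mathcal A,\,P(A)>0}\Big\{E_P(q|X_i\in A)+\frac1{\sqrt{nP(A)}}+\frac{\ell(A)}{nP(A)}\Big\},$$

*where $C$ depends only on $\alpha$.*

For general regressors, I build the dictionary from candidates for $q$. Let $\mathcal F$ be a countable family of measurable functions with costs $\ell_0$ satisfying $\sum_fe^{-\ell_0(f)}\le1$. For any function $f_0$, put

$$H(f_0,t)=\min\{\ell_0(f):f\in\mathcal F,\ \|f-f_0\|_\infty\le t\},$$

with $\min\emptyset=\infty$. For $j\ge1$, let $V_j$ be a $2^{-j-3}$-net of the unit ball of $\mathbb R^p$ with at most $(1+2^{j+4})^p$ points. The *dictionary generated by $\mathcal F$* consists of the sets

$$\{x:\ |r(x)'v|-f(x)>\tfrac34\,2^{-j}\},\qquad j\ge1,\quad v\in V_j,\quad f\in\mathcal F,$$

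with costs $\ell_0(f)+j\log2+\log|V_j|$.

**Theorem 4.3.** *With the dictionary generated by $\mathcal F$, for every $P$, $n$ and $c$,*

$$E_P\operatorname{wid}_c(\mathcal C_n)\le C\Big(1+\int_0^1H(q,t)\,dt\Big)\,\omega_n(c,P),$$

*where $C$ depends only on $(\alpha,p,R)$.*

### 4.3 Interpretable Conditions

Let $X_i\in[0,1]^d$. For $s>0$, put $k=\lceil s\rceil-1$. The class $\mathcal H(s,L)$ consists of functions whose partial derivatives of orders $0,\dots,k$ are bounded by $L$, and whose derivatives of order $k$ are $(s-k)$-Hölder with constant $L$.

Lemma A.3 gives one family $\mathcal F$ such that $H(f_0,t)\le C(s,L,d)\,t^{-d/s}$ for all $s$, $L$ and $f_0\in\mathcal H(s,L)$. I call the dictionary it generates the *Hölder dictionary*.

**Theorem 4.4.** *Use the Hölder dictionary. Suppose that $q\in\mathcal H(s,L)$ with $s>d$, or with $s\ge d$ in the selection model. Then, for all $n$ and $c$,*

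$$E_P\operatorname{wid}_c(\mathcal C_n)\le C\,\omega_n(c,P),$$

*where $C$ depends only on $(\alpha,p,R,s,L,d)$.*

The covariates need not have a density, and the set where $q$ is small may have any shape. Section 6 shows that for $s<d$ no region satisfying (1) has this property in the selection model.

## 5 Applications

### 5.1 Selection Model and Identification at the Boundary

The following conditions restrict $P$ only near one point. In both, $K\ge1$ and $\phi_m>0$.

**Assumption 5.1.** $X_i$ is a scalar. For $x\ge K$, we have $q(x)\le Kx^{-\phi_m}$, and $X_i$ has density at least $x^{-\phi_x}/K$, where $\phi_x>1$. Set $\kappa=(\phi_x-1)/\phi_m$.

**Assumption 5.2.** $X_i\in\mathbb R^d$. For some $\|x_0\|\le K$ and all $x\in x_0-(0,1/K]^d$, we have $q(x)\le K\|x-x_0\|^{\phi_m}$, and $X_i$ has density at least $K^{-1}\prod_l|x_l-x_{0,l}|^{\phi_x}$, where $\phi_x>-1$. Set $\kappa=d(\phi_x+1)/\phi_m$.

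Let $\Lambda(k)=2\log(3+|k|)$, so that $\sum_{k\in\mathbb Z}e^{-\Lambda(k)}<1$. The *dyadic dictionary* consists of the cubes $2^k(\zeta+[0,1)^d)$ with $k\in\mathbb Z$ and $\zeta\in\mathbb Z^d$. Their costs are $\Lambda(k)+\sum_l\Lambda(\zeta_l)$.

**Theorem 5.1.** *In the selection model with the dyadic dictionary, either assumption implies*

$$E_P\operatorname{diam}\mathcal C_n\le Cn^{-1/(2+\kappa)},$$

*where $C$ depends only on $(\alpha,d,K,\phi_m,\phi_x)$.*

These conditions follow from Assumptions 5.9 and 5.10 of Armstrong (2011) when the identified set is a point and both inequalities bind at the same place. His Theorem 5.6 gives the rate $(n/\log n)^{-1/(2+\kappa)}$. Here no logarithm remains, iterated or otherwise, although the region uses none of $x_0$, $\phi_m$ and $\phi_x$.

### 5.2 Regression with Tangent Bounds

Appendix A.3 of Armstrong (2011) considers bounds that touch quadratically. It shows that the KS region for the slope shrinks no faster than $(n/\log n)^{-1/5}$.

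For a missing data version, let $X_i$ be uniform on $[-1/2,1/2]$ and let the outcome be binary, with $f^H=1/2+x^2$ and $f^L=1/2-x^2$. Take $r(x)=(1,x)'/2$ and let $\Theta$ be the ball of radius 2. Then $q=2x^2$, and Assumption 4.1 holds at $\theta_0=(1,0)'$.

The quantity $|v_1+v_2x|$ is at most $2(|v_1|\vee|v_2x|)$. On one half of the support it is at least $|v_1|\vee|v_2x|$. Integrating gives

$$E(|r'v|-q)_+^2\asymp|v_1|^{5/2}+|v_2|^5\qquad(\|v\|\le1).$$

By Theorems 4.1 and 4.4, the optimal expected widths are of exact order $n^{-2/5}$ for the intercept and $n^{-1/5}$ for the slope. The region $\mathcal C_n$ attains both. Thus the slow exponent is unavoidable for every method, while the logarithm can be removed.

### 5.3 General Interval Data

Suppose instead that we observe arbitrary bounds $0\le W_i^L\le W_i^H\le1$. Draw independent uniform variables $U_i$ on $[0,1]$, and set

$$Y_i=1\{U_i\le W_i^L\},\qquad D_i=1-1\{W_i^L<U_i\le W_i^H\}.$$

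This produces a missing data problem with the same identified set, and with $q=E(W_i^H-W_i^L|X_i)$. The coverage theorem and the upper bounds therefore apply to interval regression in general. I claim the lower bound of Theorem 4.1 only for missing data.

## 6 Minimax Rates and Rates for Other Estimators

This section concerns the selection model with $X_i\in[0,1]^d$. Fix $s>0$, $L\ge1$ and $\kappa\ge0$. For $\Delta\in[0,1/4]$, let $\mathcal P_\Delta$ be the class of distributions satisfying the following condition.

**Assumption 6.1.** $\Theta_0(P)=[\underline\theta,\overline\theta]$ is nonempty, and $f^L,f^H\in\mathcal H(s,L)$. For every $t\in(0,1]$, each of the events

$$\{f^H(X_i)\le\overline\theta+t\},\qquad\{f^L(X_i)\ge\underline\theta-t\},\qquad\{q(X_i)\le\Delta+t\}$$

has probability at least $t^\kappa/8$.

The identified set then has length at most $\Delta$. When $\Delta=0$, the condition on the third event implies the other two. I measure performance by the worst case excess length

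$$\mathcal R_\Delta(\mathcal C)=\sup_{P\in\mathcal P_\Delta}E_P\big(\operatorname{diam}\mathcal C-\operatorname{diam}\Theta_0(P)\big)_+.$$

When $\mathcal C$ covers $\Theta_0(P)$, the excess length lies between the Hausdorff distance and twice that distance. Define

$$\rho_n=n^{-1/(1+\kappa+\max\{1,\,d/s\})},\qquad\overline\rho_n=n^{-1/(2+\kappa+d/s)}.$$

In the next two theorems, $C$ and $n_0$ depend only on $(\alpha,s,L,d,\kappa)$. In particular, $\Delta$ may vary with $n$.

**Theorem 6.1.** *For $n\ge n_0$, the following hold.*

*(i) One region satisfying (1), which does not depend on $(s,L,\kappa,\Delta)$, has*

$$\mathcal R_\Delta\le C\{\rho_n\vee(\Delta\wedge\overline\rho_n)\}.$$

*(ii) Every region satisfying (1) has*

$$\mathcal R_\Delta\ge\frac{\rho_n\vee(\Delta\wedge\overline\rho_n)}{C\log^2n}.$$

*If $s\ge d$, it also has $\mathcal R_\Delta\ge\rho_n/C$.*

The fast rate $\rho_n$ thus holds for $\Delta\lesssim\rho_n$. Beyond that point the rate grows like $\Delta$, until it reaches $\overline\rho_n$.

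The theorem also shows that the threshold in Theorem 4.4 is exact. When $\kappa=\Delta=0$, every distribution in the class has $P(q=0)\ge1/8$, so $\omega_n(1,P)\le\sqrt{8/n}$. If $s<d$, the worst case expected length of every region is nonetheless at least $n^{-s/(s+d)}/(C\log^2n)$.

Call a region *separable* if it has the form $\mathcal C^L\cap\mathcal C^H$, where $\mathcal C^L$ depends only on $(X_i,W_i^L)_{i\le n}$ and $\mathcal C^H$ depends only on $(X_i,W_i^H)_{i\le n}$. The weighted KS, bounded weight and kernel regions compared by Armstrong (2011) are separable when the inequalities are combined by a maximum and the tuning constants are nonrandom. This holds for every class of instrument functions.

**Theorem 6.2.** *For $n\ge n_0$ and every $\Delta\in[0,1/4]$,*

$$\frac{\overline\rho_n}{C\log^2n}\le\inf_{\mathcal C}\mathcal R_\Delta(\mathcal C)\le C\overline\rho_n,$$

*where the infimum is over separable regions satisfying (1).*

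At $\Delta=0$, separability therefore costs a power of $n$ for every $s$, $d$ and $\kappa$. With one covariate, Lipschitz bounds and $\kappa=0$, the rates are $n^{-1/2}$ and $n^{-1/3}$. The slower rate arises because the set of certain participation need not contain an interval of fixed probability. It does not rely on an irregular design, since for $\kappa=0$ the proof uses covariates that are uniform on two fixed cubes.

## 7 Conclusion

With missing outcomes, the search for an informative instrument function can be carried out on the missingness indicators. If the probability of missingness is smooth enough, this search costs only a constant factor. Near point identification the resulting regions converge polynomially faster, in the minimax sense, than any region that treats the inequalities separately. When $\Delta$ is fixed and positive, separate treatment is rate optimal up to logarithms.

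The results have limits. A factor $\log^2n$ separates the bounds in Section 6 outside the smooth, nearly point identified case. The endpoint $s=d$ is settled only for the selection model. The constants are not optimized. Finally, (2) is a convex program, but I give no efficient algorithm for it with the Hölder dictionary.

## A Appendix

### A.1 Auxiliary Lemmas

**Lemma A.1.** *Let $w$ be a bounded measurable function with $|w|\le\sum_ja_j1_{A_j}$, where $a_j\ge0$ and $A_j\in\mathcal A$. Then*

$$E\hat\omega(c)\le3\sum_ja_j\Big\{E[q1_{A_j}]+\frac{\ell(A_j)+\log(2/\alpha)}n\Big\}+(z+R)\sqrt{\frac{Ew^2}n}+R\|c-E[wr]\|.$$

*Proof.* Put $w_i=w(X_i)/n$ in (2). For $\beta\in\mathcal B$,

$$\sum_i|w_i|\beta_i\le\frac1n\sum_ja_j\sum_{i:X_i\in A_j}\beta_i.$$

Applying the constraints that define $\mathcal B$ and taking expectations gives the first term. Next, $E\sum_iw_i^2=Ew^2/n$. Since $\|r\|\le1$, we also have $E\|\sum_iw_ir(X_i)-E[wr]\|^2\le Ew^2/n$. The triangle inequality and Jensen's inequality give the other terms. ∎

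**Lemma A.2.** *Use the dictionary generated by $\mathcal F$. Let $\|v\|\le1$ and $j\ge1$, and suppose $H(f_0,2^{-j-3})<\infty$. Then some $A\in\mathcal A$ satisfies $\ell(A)\le H(f_0,2^{-j-3})+Cpj$ and*

$$\{|r'v|-f_0>2^{-j}\}\subseteq A\subseteq\{|r'v|-f_0>2^{-j-1}\}.$$

*Proof.* Take $f$ attaining $H(f_0,2^{-j-3})$, and take $\tilde v\in V_j$ within $2^{-j-3}$ of $v$. The functions $|r'\tilde v|-f$ and $|r'v|-f_0$ differ by at most $2^{-j}/4$. The set indexed by $(j,\tilde v,f)$ therefore has the stated properties. ∎

The next lemma uses the piecewise polynomial approximation of Birman and Solomyak (1967), with costs that do not depend on $s$.

**Lemma A.3.** *There is a family $(\mathcal F,\ell_0)$ on $[0,1]^d$ such that $H(f_0,t)\le C(s,L,d)\,t^{-d/s}$ for all $s,L>0$, $f_0\in\mathcal H(s,L)$ and $t\in(0,1]$.*

*Proof.* Let $\mathcal D_m$ be the partition into dyadic cubes of side $2^{-m}$, and let $x_Q$ be the lower corner of $Q$. For integers $j,M,k\ge0$ and integer coefficients $\zeta_{Q,\gamma}$, include in $\mathcal F$ the function

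$$2^{-j}\sum_{m=0}^M\sum_{Q\in\mathcal D_m}1_Q(x)\sum_{|\gamma|\le k}\zeta_{Q,\gamma}\{2^m(x-x_Q)\}^\gamma.$$

Give it cost $\Lambda(j)+\Lambda(M)+\Lambda(k)+\sum\Lambda(\zeta_{Q,\gamma})$. Summing over one integer at a time shows that $\sum e^{-\ell_0}\le1$.

Given $f_0$ and $j$, take $k=\lceil s\rceil-1$ and $M=\lceil j/s\rceil$. Let $T_m$ be the piecewise Taylor polynomial of degree $k$ on $\mathcal D_m$, so that $\|T_m-f_0\|_\infty\le C2^{-ms}$.

Start from $S_{-1}=0$. On each $Q\in\mathcal D_m$, round the coefficients of $T_m-S_{m-1}$ in the displayed basis to multiples of $2^{-j}$. Add the result to $S_{m-1}$ to obtain $S_m$. Then $\|S_m-T_m\|_\infty\le C2^{-j}$, and consequently

$$\|T_m-S_{m-1}\|_\infty\le C(2^{-ms}+2^{-j}).$$

All norms on polynomials of degree at most $k$ are equivalent, so the integers at level $m$ are bounded by $C2^{(M-m)s}$. Therefore

$$\ell_0(S_M)\le C\sum_{m\le M}2^{md}(1+M-m)\le C2^{jd/s},\qquad\|S_M-f_0\|_\infty\le C2^{-j}.$$

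Choose the smallest $j$ that makes the last bound at most $t$. ∎

In the selection model, let $t\in(0,1/4]$. Apply Lemma A.2 with $t<2^{-j}\le2t$ and $v=2^{1-j}$. For each $f_0\in\mathcal H(s,L)$, this gives a set $A$ in the Hölder dictionary with

$$\{f_0\le t\}\subseteq A\subseteq\{f_0\le3t\},\qquad\ell(A)\le Ct^{-d/s}.\tag{5}$$

**Lemma A.4.** *Let $J\ge1$ and $a=1/(4J^2)$. There are probability measures $\nu_0$ on $[0,1]$ and $\nu_1$ on $[a,1]$ that have the same first $J$ moments and satisfy $\nu_0(\{0\})\ge3/4$.*

*Proof.* Let $T(x)$ be the Chebyshev polynomial of degree $J$ evaluated at $(1+a-2x)/(1-a)$. There are points $a=x_0<\dots<x_J=1$ with $T(x_k)=(-1)^k$.

By Lagrange interpolation, every polynomial $G$ of degree at most $J$ satisfies $G(0)=\sum_kl_kG(x_k)$, where $l_k=\prod_{j\ne k}x_j/(x_j-x_k)$ has sign $(-1)^k$. Hence $\sum l_k=1$ and

$$\sum_k|l_k|=T(0)=\tfrac12(y^J+y^{-J}),\qquad y=\frac{2J+1}{2J-1}.$$

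Since $y^J$ decreases in $J$, it is at most 3. Thus $T(0)\le5/3$ and $\sum(l_k)_+\le4/3$.

The measures $\delta_0+\sum(-l_k)_+\delta_{x_k}$ and $\sum(l_k)_+\delta_{x_k}$ agree on polynomials of degree at most $J$. Dividing them by their common mass gives $\nu_0$ and $\nu_1$. ∎

### A.2 Proofs for Sections 3–5

**Proof of Theorem 3.1.** Let $\beta_i^*=D_iq(X_i)+1-D_i$. Since $e^{q/3}\le1+0.4q$ on $[0,1]$ and $e^{-2/3}<0.6$,

$$E\big[e^{\beta_i^*/3-(1-D_i)}\,\big|\,X_i\big]=(1-q)e^{q/3}+qe^{-2/3}\le1.$$

By independence and Markov's inequality, $\beta^*$ violates the constraint indexed by $A$ with probability at most $\alpha e^{-\ell(A)}/2$. Hence $P(\beta^*\notin\mathcal B)\le\alpha/2$.

Conditional on $(X_i,D_i)_{i\le n}$, the weights are fixed. The $Y_i$ are independent, lie in $[0,1]$ and have means $D_i\mu(X_i)$. By Hoeffding's inequality, with probability at least $1-2pe^{-2z^2}=1-\alpha/2$,

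$$\Big|\sum_i\hat w_{k,i}\{Y_i-D_i\mu(X_i)\}\Big|\le z\|\hat w_k\|\quad\text{for all }k.$$

For $\theta\in\Theta_0(P)$, both $r'\theta$ and $\mu$ lie in $[f^L,f^H]\subseteq[0,1]$, an interval of length $q$. Thus $|r(X_i)'\theta-D_i\mu(X_i)|\le\beta_i^*$ almost surely. By passing to a countable dense subset, this holds for all $\theta\in\Theta_0(P)$ at once.

On the intersection of these events, every such $\theta$ satisfies

$$\Big|c_k'\theta-\sum_i\hat w_{k,i}Y_i\Big|\le R\Big\|c_k-\sum_i\hat w_{k,i}r(X_i)\Big\|+\sum_i|\hat w_{k,i}|\beta_i^*+z\|\hat w_k\|\le\hat\omega(c_k)\le1.\qquad∎$$

**Proof of Theorem 4.1.** Let $v$ attain (4), and put $g=(|r'v|-q)_+\le1$. Let $\sigma^2(x)$ be the variance in Assumption 4.1. For $0<\epsilon\le\eta/2$, define

$$h=\frac{\epsilon\operatorname{sgn}(r'v)\,g}{1-q},\qquad\frac{dP_1}{dP}=1+\frac{D_i\,h\,(Y_i-\mu)}{\sigma^2}$$

on $\{q\le1/2\}$. Elsewhere set $h=0$ and $dP_1/dP=1$.

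Since $|h|\le\eta$, this defines a probability measure. It has the same law of $(X_i,D_i)$ as $P$, and it replaces $\mu$ by $\mu+h$. Both $f^L$ and $f^H$ therefore move by $(1-q)h$.

The difference $|\epsilon r'v-(1-q)h|$ is at most $\epsilon q$ when $q\le1/2$, and at most $\epsilon$ otherwise. In both cases it is at most $\eta q$. Assumption 4.1 then gives $\theta_0\in\Theta_0(P)$ and $\theta_0+\epsilon v\in\Theta_0(P_1)$.

The $\chi^2$ divergence for one observation is

$$E\big[1\{q\le1/2\}(1-q)h^2/\sigma^2\big]\le2\epsilon^2Eg^2/\eta\le2\epsilon^2/(\eta n).$$

The total variation distance between the two sample laws is thus at most $\frac12(e^{2\epsilon^2/\eta}-1)^{1/2}$. Choose $\epsilon=\epsilon(\alpha,\eta)$ to make this at most $(1-2\alpha)/2$. With $P$-probability at least $(1-2\alpha)/2$, the region then contains both $\theta_0$ and $\theta_0+\epsilon v$. On that event its width is at least $\epsilon\,\omega_n(c,P)$. ∎

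**Proof of Theorem 4.2.** If $nP(A)<1$, the bound follows from $\operatorname{diam}\mathcal C_n\le1$. Otherwise, use (3) and Lemma A.1 with $w=1_A/P(A)$ and $c=1$. The term $\log(2/\alpha)/(nP(A))$ is then at most $C/\sqrt{nP(A)}$. ∎

**Proof of Theorem 4.3.** We may assume that the integral is finite. Let $v$ attain (4), and put $g=(|r'v|-q)_+\le1$.

The constraints $nEg^2\le1$ and $\|v\|^2\le1$ are convex and continuously differentiable in $v$, and both are slack at $v=0$. The Kuhn–Tucker conditions therefore give $\lambda_1,\lambda_2\ge0$ with

$$c=\lambda_1nE[\operatorname{sgn}(r'v)\,g\,r]+\lambda_2v,\qquad\lambda_1(nEg^2-1)=\lambda_2(\|v\|^2-1)=0.$$

Take the inner product with $v$ and use $g|r'v|=g^2+gq$. This gives

$$\omega_n(c,P)=\lambda_1+\lambda_1nE[gq]+\lambda_2.\tag{6}$$

For each $j\ge1$, let $A_j$ be the set from Lemma A.2 with $f_0=q$. Then

$$g\le\sum_{j\ge1}2^{-j}1\{g>2^{-j}\}\le\sum_{j\ge1}2^{-j}1_{A_j}\le\sum_{j\ge1}2^{-j}1\{2^{-j}<2g\}\le4g.$$

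Apply Lemma A.1 with $w=\lambda_1n\operatorname{sgn}(r'v)g$ and $a_j=\lambda_1n2^{-j}$. The result is

$$E\hat\omega(c)\le12\lambda_1nE[gq]+3\lambda_1\sum_j2^{-j}\{\ell(A_j)+\log(2/\alpha)\}+(z+R)\lambda_1+R\lambda_2.$$

Since $H(q,\cdot)$ is nonincreasing, $\sum_j2^{-j}\ell(A_j)\le16\int_0^1H(q,t)\,dt+Cp$. The claim now follows from (6) and (3). ∎

**Proof of Theorem 4.4.** If $s>d$, Lemma A.3 bounds the integral in Theorem 4.3.

In the selection model with $s\ge d$, write $\omega=\omega_n(1,P)$. The claim is immediate if $\omega>1/4$. Otherwise,

$$1=nE(\omega-q)_+^2\le n\omega^2P(q\le\omega).$$

Take $A$ from (5) with $f_0=q$ and $t=\omega$. Then $q\le3\omega$ on $A$, $nP(A)\ge\omega^{-2}$ and $\ell(A)\le C/\omega$. Each term in Theorem 4.2 is therefore at most $C\omega$. ∎

**Proof of Theorem 5.1.** It suffices to treat large $n$. Put $t=n^{-1/(2+\kappa)}$. Under Assumption 5.1, take $A=[2^k,2^{k+1})$ with $2^k\asymp t^{-1/\phi_m}$. Under Assumption 5.2, take a dyadic cube of side $h\asymp t^{1/\phi_m}$ inside $x_0-[h,3h]^d$.

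In both cases $q\le Ct$ on $A$, $P(A)\ge t^\kappa/C$ and $\ell(A)\le C\log n$. Theorem 4.2 gives the bound $C(t+t^2\log n)\le Ct$. ∎

### A.3 Proofs for Section 6

**Upper bounds.** Use the Hölder dictionary. Apply Theorem 4.2 to the set from (5) with $f_0=q-\Delta\in\mathcal H(s,3L)$ and $t=\rho_n$. For $P\in\mathcal P_\Delta$, this gives

$$E_P\operatorname{diam}\mathcal C_n\le C\Big\{\Delta+t+(nt^\kappa)^{-1/2}+\frac{t^{-d/s}}{nt^\kappa}\Big\}\le C(\Delta+\rho_n).\tag{7}$$

Next I construct a separable region. Let $N_A$ be the number of observations in $A$, and let $\overline W_A^H$ be the average of $W_i^H$ over them. Define

$$\hat u=1\wedge\inf_{A:\,N_A\ge1}\Big\{\overline W_A^H+\Big(\frac{\ell(A)+\log(2/\alpha)}{2N_A}\Big)^{1/2}\Big\},$$

and define $\hat l\ge0$ symmetrically from the $W_i^L$. Conditional on the covariates, Hoeffding's inequality and a union bound show that $[\hat l,\hat u]$ satisfies (1).

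Take $A$ from (5) with $f_0=f^H-\overline\theta$ and $t=\overline\rho_n$. Given the covariates, $\overline W_A^H$ has mean at most $\overline\theta+3t$ and variance at most $1/(4N_A)$. Also $E(1+N_A)^{-1}\le1/(nP(A))$. Using $\hat u\le1$ when $N_A=0$, we obtain

$$E(\hat u-\overline\theta)_+\le3t+CE\sqrt{\frac{1+\ell(A)}{1+N_A}}\le3t+C\sqrt{\frac{t^{-d/s}}{nt^\kappa}}\le C\overline\rho_n.$$

The same argument applies to $\hat l$, which proves the upper bound in Theorem 6.2.

For Theorem 6.1(i), intersect $[\hat l,\hat u]$ and $\mathcal C_n$, each computed with $\alpha/2$ in place of $\alpha$. The intersection satisfies (1). By (7), its risk is at most $C\{(\Delta+\rho_n)\wedge\overline\rho_n\}$, as required. ∎

**Lower bounds.** The proof has five steps.

*Step 1: Two families of distributions.* All outcomes are binary. The pair $(W_i^L,W_i^H)$ then equals $(1,1)$, $(0,1)$ or $(0,0)$, with conditional probabilities $f^L$, $q$ and $1-f^H$.

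Fix smooth functions $\psi$ and $\chi$ of the first coordinate of $x$:

- $\psi$ is zero on $[0,2/3]$ and strictly increasing on $[2/3,1]$. It is scaled to lie in $\mathcal H(s,1/8)$. Put $t_0=\psi(1)$.
- $\chi$ takes values in $[0,1]$, equals 0 on $[0,1/3]$ and equals 1 on $[2/3,1]$.

Let $\epsilon\le1/8$ be a small constant. An amplitude $B\le\epsilon$ will be chosen in Step 4. Put

$$J=\lceil\log n\rceil,\qquad\delta=\frac B{4J^2},\qquad m=\lfloor(\epsilon/B)^{1/s}\rfloor,\qquad M=m^d.$$

Divide $[0,1/3]^d$ into $M$ equal cubes. Let $\phi_j$ be a rescaled copy of a fixed smooth bump, supported in the interior of the $j$th cube. It takes values in $[0,1]$ and equals one on at least half of the cube. For $\xi\in[0,1]^M$, set

$$u_\xi=\delta+\sum_j(B\xi_j-\delta)\phi_j\in[0,B],\qquad f^H=\tfrac12(1+u_\xi+\psi).$$

The two families differ in their lower bounds:

$$\text{I:}\quad f^L=\tfrac12(1-u_\xi-\psi),\qquad\qquad\text{II:}\quad f^L=\tfrac12-\Delta+\tfrac12\{u_\xi+(B-\delta)\chi\}.$$

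Family II is used only when $B\le\Delta$. In both families, $1/4\le f^L\le1/2\le f^H\le5/8$. Since $Bm^s\le\epsilon$, these functions belong to $\mathcal H(s,L)$ if $\epsilon$ is small enough.

The law of $X_i$ does not depend on $\xi$. With probability $\pi=(2\delta)^\kappa/2$, it is uniform on $[0,1/3]^d$. Otherwise it lies in $[2/3,1]^d$. If $\kappa=0$, this second component is uniform. If $\kappa>0$, it is chosen so that $\psi(X_i)$ has the law of $t_0U^{1/\kappa}$, with $U$ uniform on $[0,1]$.

*Step 2: Their identified sets.* Call $\xi$ *good* if at least half of its coordinates vanish. I claim that, for good $\xi$,

$$P(u_\xi+\psi\le t)\ge t^\kappa/8\qquad(0<t\le1).\tag{8}$$

Indeed, $P(u_\xi+\psi=0)\ge\pi/4$, which handles the cases $\kappa=0$ and $t\le2\delta$. In the remaining case, the second component contributes at least $\frac12P(t_0U^{1/\kappa}\le t/2)\ge t^\kappa/2$.

Put $\theta_*=1/2$ in family I and $\theta_*=1/2-\Delta+B/2$ in family II. For good $\xi$, the identified set is $[\theta_*,1/2]$.

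In family I, $q=u_\xi+\psi$, so (8) places the distribution in $\mathcal P_0$. In family II, $q-\Delta\le\psi/2$, and $f^L=\theta_*$ on the second component, which has probability at least $1/2$. So (8) places the distribution in $\mathcal P_\Delta$.

If instead every $\xi_j$ is at least $1/(4J^2)$, then $u_\xi\ge\delta$. The identified set then contains

$$I=[\theta_*,\,(1+\delta)/2].$$

*Step 3: The mixtures are close.* Let $\overline P_b$, for $b=0,1$, be the law of the sample when the $\xi_j$ are iid from the measure $\nu_b$ of Lemma A.4.

Condition on the covariates. An observation in cube $j$ has probabilities that are affine in $\xi_j$. Its likelihood ratio relative to $\xi_j=1/2$ is $1+(2\xi_j-1)h_i$, where $Eh_i=0$ and $Eh_i^2\le V$ under that reference law. We may take:

- (a) $V=B$ for the full data in family I;
- (b) $V=B^2$ for $W_i^H$ alone, or $W_i^L$ alone, in family I;
- (c) $V=B^2$ for the full data in family II.

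To check these values, note that $f^L$ and $f^H$ move by at most $B/4$ from their reference values and stay in $[1/4,5/8]$. The two corresponding cells contribute at most $B^2/2$ to $Eh_i^2$. In family II, $q$ does not depend on $\xi$. In family I, $q$ moves by at most $B\phi_j/2$ from a reference value of at least $B\phi_j/2$. This adds at most $B/2$ in case (a).

Suppose cube $j$ contains $N_j$ observations. Expand $\prod_i\{1+(2\xi_j-1)h_i\}$ over these observations and integrate against $\nu_0-\nu_1$. Terms of degree at most $J$ cancel. The products $\prod_{i\in S}h_i$ are orthogonal, and their coefficients are at most 2 in absolute value. The total variation distance within the cube is therefore at most

$$\Big\{\sum_{k>J}\binom{N_j}kV^k\Big\}^{1/2}.$$

Given the covariates, different cubes are independent under both mixtures. Observations outside the cubes have the same law under both. Also $E\binom{N_j}k\le(n\pi/M)^k/k!$. If $n\pi V/M\le1$, summing over cubes and using Jensen's inequality gives, for the data under consideration,

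$$\operatorname{TV}(\overline P_0,\overline P_1)\le M\Big(\sum_{k>J}\frac1{k!}\Big)^{1/2}\le\frac M{\sqrt{J!}}.\tag{9}$$

*Step 4: Choice of amplitude.* We have $n\pi V/M\le CnB^{\kappa+d/s}V$. For a small constant $\epsilon'>0$, this is at most one under each of the following choices:

- (a) $B=\epsilon'\rho_n$, used when $s<d$;
- (b) $B=\epsilon'\overline\rho_n$;
- (c) $B=\epsilon'(\Delta\wedge\overline\rho_n)$, used when $\Delta\ge\rho_n$.

In every case $\epsilon'\rho_n\le B\le\epsilon'\overline\rho_n$. Hence $M\le Cn$ and $M\to\infty$, uniformly in $\Delta$. Since $J!$ grows faster than any power of $n$, the bound (9) tends to zero. By Hoeffding's inequality, $\xi$ is good with probability at least $1-e^{-M/8}$ under $\nu_0^{\otimes M}$.

Now let $\mathcal C$ satisfy (1). Step 2 gives $\overline P_1(I\subseteq\mathcal C)\ge1-\alpha$. In cases (a) and (c), (9) then yields $\overline P_0(I\subseteq\mathcal C)\ge1-\alpha-o(1)$. In case (b), let $\mathcal C$ be separable and apply (9) to $\mathcal C^L$ and $\mathcal C^H$ one at a time. This yields $\overline P_0(I\subseteq\mathcal C)\ge1-2\alpha-o(1)$.

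If $\xi$ is good and $I\subseteq\mathcal C$, the excess length is at least $\delta/2$. In each case it follows that

$$\mathcal R_\Delta(\mathcal C)\ge\{1-2\alpha-o(1)\}\,\frac\delta2\ge\frac B{C\log^2n},$$

where cases (a) and (b) use $\mathcal P_0\subseteq\mathcal P_\Delta$. Case (b) completes the proof of Theorem 6.2.

*Step 5: The smooth case.* It remains to prove $\mathcal R_0\ge\rho_n/C$ when $s\ge d$. Take binary outcomes with $\mu\equiv1/2$. If $\kappa=0$, let $q\equiv0$. Otherwise, let $q=\psi$ and draw $X_i$ from the second component in Step 1.

This distribution belongs to $\mathcal P_0$. It satisfies Assumption 4.1 with $\theta_0=1/2$ and $\eta=1/4$. Moreover, $E(v-q)_+^2\le Cv^{2+\kappa}$ for $v\ge0$, so

$$\omega_n(1,P)\ge n^{-1/(2+\kappa)}/C=\rho_n/C.$$

Theorem 4.1 gives the required bound. Together with cases (a) and (c), this proves Theorem 6.1(ii). ∎
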